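\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{claim}{Claim}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Selecting Top-$m$ Context-Dependent Designs: A Correction and a Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Zhang, Chen, Huang and Peng states that the sampling ratios of their policy AOAmc converge almost surely to the large-deviations optimal ratios whenever certain balance equations have a unique solution. We show that this statement is false: in an example with three designs, the hypothesis holds and convergence to the optimal ratios has probability zero. We then change the step of the policy that chooses between the two designs hardest to compare, and give a short proof of the full conclusion for the corrected policy. The proof covers every $m$ and any number of contexts, and needs no uniqueness hypothesis. It uses the strong law of large numbers and one quadratic potential.
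\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
When performance differences are small relative to simulation noise, AOAmc can miss the optimal allocation however large the budget is. The remedy costs little. Find the hardest comparison as before, and divide the effort between its two designs in proportion to their posterior variances. Our results concern long-run ratios and do not dispute the finite-budget experiments reported for AOAmc.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{anking} and selection (R\&S) asks how a simulation budget should be divided among competing designs. In the version studied by Zhang, Chen, Huang and Peng \cite{source}, there are $k$ designs and $q$ contexts, and the best $m$ designs are wanted in each context. Their policy, AOAmc, maximizes an approximate value function one step ahead. Their main result \cite[Theorem~3]{source} asserts that its sampling ratios converge to the static ratios under which the worst-case probability of false selection decays fastest.

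Our aim is a simple proof of this result. It cannot be proved as stated, because it is false. We therefore prove its conclusion for a corrected policy, and prove that a correction is necessary. There are three contributions.
\begin{itemize}
\item For the corrected policy we prove consistency and almost sure convergence to the optimal ratios, for all $1\le m<k$, all $q$ and all normal priors (Theorems~\ref{consistent} and~\ref{main}). The proof uses no multipliers, implicit functions or case analysis of binding constraints.
\item We refute the original statement. Every instance that satisfies its hypothesis, with $k\ge3$ and distinct means in each context, becomes a counterexample when the means are scaled down (Theorem~\ref{false}).
\item We give short proofs of what remains valid: the balance equations (Lemma~\ref{static}) and, for distinct means, the consistency of AOAmc itself (Proposition~\ref{original}).
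\end{itemize}

\subsection{Related Literature}

The optimal ratios go back to Glynn and Juneja \cite{gj}. AOAmc extends the policies AOAP \cite{aoap} and AOAm \cite{aoam}, and the three coincide when $q=m=1$. Our counterexample therefore also applies to the convergence claims made for those two policies.

For $m=1$, the optimal ratios can be reached by enforcing the balance equations sequentially \cite{bold,du}. For general $m$ these equations are only necessary \cite{ids,source}, and the contextual top-two policy of \cite{shi} is accordingly shown to satisfy only a necessary condition. General-purpose methods reach the optimum by running an optimization algorithm alongside the sampling \cite{menard,fws}. M\'enard \cite{menard} points out that nonsmoothness of the objective is an obstacle for greedy rules.

The work closest to our correction is information-directed selection (IDS), due to You, Qin, Wang and Yang \cite{ids} and developed by Qin and You \cite{qy}. The variance-proportional shares below are theirs. They propose IDS for top-$m$ selection and prove optimality for $m=1$, in combination with Thompson sampling and in a stronger mode of convergence than ours. Tracking cumulative shares comes from \cite{gk}, and tracking them separately for each comparison comes from \cite{jdk}. Adding a term to the index to cope with tied means follows \cite{revisited}. Our contributions are the potential argument and the counterexample, neither of which we have found in earlier work.

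Section~\ref{formulation} fixes the model and states the claim of \cite{source}. Section~\ref{policy} defines the corrected policy and proves consistency. Section~\ref{optimality} contains the convergence proof and the refutation, Section~\ref{example} gives an explicit counterexample, and Section~\ref{conclusion} concludes.

\section{Problem Formulation}\label{formulation}

We write $a,b,g,h$ for design-context pairs. The replications $Y_a^1,Y_a^2,\ldots$ of pair $a$ have law $N(y_a,\sigma_a^2)$ with $\sigma_a>0$ known, and all replications are independent. In each context the $m$-th largest mean exceeds the $(m+1)$-th, and the pairs with the $m$ largest means are called \emph{top} pairs. We say that the means are \emph{distinct} if no two in the same context are equal.

The prior of $y_a$ is $N(y_a^{(0)},\sigma_a^2/\nu_a)$, where $\nu_a=0$ stands for the uninformative prior. Each pair first receives $n_0\ge1$ replications. After $t\ge t_0:=kqn_0$ replications in total, pair $a$ has count $N_a(t)$, sampling ratio $r_a^{(t)}=N_a(t)/t$, and posterior mean and variance
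\[
\hat y_a=\frac{\nu_ay_a^{(0)}+\sum_{n\le N_a}Y_a^n}{N_a+\nu_a},
\qquad v_a=\frac{\sigma_a^2}{N_a+\nu_a}.
\]
We often omit the argument $t$. Probabilities are taken with the true means fixed. We discard the null set on which the strong law fails for one of the sequences $(Y_a^n)_n$. Then every $\hat y_a(t)$ converges, and its limit is $y_a$ if $N_a\to\infty$.

A \emph{comparison} is a set $e=\{a,b\}$ of two pairs in one context. Put
\[
\delta_e=|y_a-y_b|,\quad \hat\delta_e=|\hat y_a-\hat y_b|,\quad s_e=\sqrt{v_a+v_b}.
\]
Let $\C$ be the set of comparisons with exactly one top member. Define $\C_t$ likewise from the ranking by posterior means. For a probability vector $r$ on the pairs, let
\[
G_e(r)=\frac{\delta_e^2}{\sigma_a^2/r_a+\sigma_b^2/r_b},
\qquad G(r)=\min_{e\in\C}G_e(r),
\]
with $G_e(r)=0$ if $r_ar_b=0$. The large deviations rate optimized in \cite{source} is $G/2$. Since $G$ is continuous and is positive exactly at the positive vectors, it has a positive maximizer $r^*$. Write $z^*=G(r^*)$. The \emph{balance equations} for a positive probability vector $r$ are
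\begin{gather}
\min_{e\in\C:\,e\ni a}G_e(r)\ \text{ is the same for all pairs }a,\label{B1}\\
\sum_{a\text{ top}}\frac{r_a^2}{\sigma_a^2}=\sum_{b\text{ not top}}\frac{r_b^2}{\sigma_b^2}\quad\text{in each context}.\label{B2}
\end{gather}

Let $s_e^g$ be the value of $s_e$ with $N_g$ increased by one. AOAmc gives replication $t+1$ to
\begin{equation}\label{aoamc}
A_{t+1}\in\arg\max_g\widehat V_t(g),\qquad
\widehat V_t(g)=\min_{e\in\C_t}\bigl(\hat\delta_e/s_e^g\bigr)^2.
\end{equation}
The regularity assumptions of \cite{source} hold for normal replications, so its main theorem reads as follows.

\begin{claim}[{\cite[Theorem~3]{source}}]
If \eqref{B1}--\eqref{B2} have a unique solution, then $r^{(t)}\to r^*$ almost surely under AOAmc.
\end{claim}

\section{Corrected Dynamic Sampling Policy}\label{policy}

AOAmc is implemented in two steps \cite[Corollary~1]{source}. It finds a comparison minimizing $\hat\delta_e^2/s_e^2$, and then samples the member with the larger $\widehat V_t$. We replace the second step. Fix $\kappa\ge0$ and choose
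\begin{equation}\label{index}
e_t\in\arg\min_{e\in\C_t}I_e(t),\qquad I_e=\frac{\hat\delta_e^2+\kappa s_e}{s_e^2}.
\end{equation}
With $\kappa=0$ this is the original first step. A positive $\kappa$ is used only to cover tied means. Define the shares
\begin{equation}\label{shares}
p_a(t)=v_a/s_{e_t}^2\ \ (a\in e_t),\qquad p_a(t)=0\ \ (a\notin e_t),
\end{equation}
which sum to one. Algorithm~\ref{alg} rounds them to whole replications. All ties may be broken arbitrarily.

\begin{algorithm}[!h]
\caption{Corrected AOAmc}\label{alg}
\begin{algorithmic}[1]
\STATE Sample each pair $n_0$ times. Give every comparison two credits, one for each member, both zero.
\FOR{$t=t_0,t_0+1,\ldots$}
\STATE Choose $e_t$ by \eqref{index} and add the shares \eqref{shares} to its credits.
\STATE Sample the member of $e_t$ with the larger credit, and subtract one from that credit.
\ENDFOR
\end{algorithmic}
\end{algorithm}

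After each step the two credits of a comparison sum to zero. Neither falls below $-1/2$, since a credit is reduced only when it is at least $1/2$. Let $M_a(t)=n_0+\sum_{\tau=t_0}^{t-1}p_a(\tau)$. Then $M_a-N_a$ is the sum of the $k-1$ credits of $a$, so
\begin{equation}\label{track}
|M_a(t)-N_a(t)|\le k/2,\qquad \sum\nolimits_aM_a(t)=t.
\end{equation}

\begin{thm}\label{consistent}
Suppose that $\kappa>0$ or that the means are distinct. Under Algorithm~\ref{alg}, almost surely, every pair is sampled infinitely often. In particular, the selected top-$m$ sets are eventually correct.
\end{thm}

\begin{IEEEproof}
Some comparison $e=\{a,b\}$ equals $e_t$ for infinitely many $t$, and one of its members, say $b$, is sampled infinitely often. So is $a$. Otherwise $p_a(t)\to1$ along those $t$, which gives $M_a\to\infty$ and contradicts \eqref{track}. Hence $s_e\to0$ and $\hat\delta_e\to\delta_e$. Since $\kappa>0$ or $\delta_e>0$, we get $I_e\to\infty$.

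Any pair $g$ belongs to some $f\in\C_t$. Whenever $e_t=e$,
\[
I_e\le I_f\le \hat\delta_f^2/v_g+\kappa/\sqrt{v_g}.
\]
The posterior means are bounded, so this forces $N_g\to\infty$.
\end{IEEEproof}

The original policy also selects correctly in the limit.

\begin{prop}\label{original}
If the means are distinct, AOAmc almost surely samples every pair infinitely often, and is therefore consistent.
\end{prop}

\begin{remark}
Proposition~\ref{original} is the distinct-means case of \cite[Theorem~1]{source}. It is proved in Appendix~I and is not used below.
\end{remark}

\section{Asymptotic Optimality}\label{optimality}

We first record two facts about the static problem. They identify the limit and the scope of the Claim, but the convergence argument needs neither. In the first, the equations are \cite[Theorem~2]{source}, and uniqueness for one context appears in \cite{ids}.

\begin{lemma}\label{static}
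The maximizer $r^*$ is unique and satisfies \eqref{B1}--\eqref{B2}.
\end{lemma}

\begin{IEEEproof}
Let $W$ be the convex set of positive vectors $w$ with $w_a+w_b\le\delta_e^2$ for all $e=\{a,b\}\in\C$, and let $J(w)=\sum_a\sigma_a^2/w_a$. A positive $r$ gives a point
\begin{equation}\label{change}
w_a=G(r)\,\sigma_a^2/r_a
\end{equation}
of $W$ with $J(w)=1/G(r)$. Conversely, $w\in W$ gives ratios $r_a=\sigma_a^2/(w_aJ(w))$ with $G(r)\ge1/J(w)$. Thus \eqref{change} sends $r^*$ to a minimizer $w^*$ of $J$ on $W$. Strict convexity of $J$ gives uniqueness.

Each $w_a^*$ occurs in a tight constraint, since otherwise it could be increased. This is \eqref{B1}. Within one context, adding $x$ to the top coordinates and subtracting $x$ from the others preserves every sum $w_a+w_b$. The derivative of $J$ at $x=0$ must vanish, which is \eqref{B2}.
\end{IEEEproof}

\begin{lemma}\label{unique}
If $m\in\{1,k-1\}$, then \eqref{B1}--\eqref{B2} have a unique solution. If the means are distinct, the converse holds.
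\end{lemma}

The proof is in Appendix~II. We now prove the corrected main theorem.

\begin{thm}\label{main}
Suppose that $\kappa>0$ or that the means are distinct. Under Algorithm~\ref{alg}, $r^{(t)}\to r^*$ almost surely, whether or not \eqref{B1}--\eqref{B2} have a unique solution.
\end{thm}

\begin{IEEEproof}
By Theorem~\ref{consistent}, $\C_t=\C$ eventually. Moreover, for each $e\in\C$, the ratio of any two of $I_e$, $\delta_e^2/s_e^2$ and $tG_e(r^{(t)})$ tends to one. Since $e_t$ minimizes $I_e$,
\[
\delta_{e_t}^2/s_{e_t}^2=(1+o(1))\,tG(r^{(t)})\le(1+o(1))\,tz^*.
\]
Using $v_aN_a\le\sigma_a^2$ and then $G_{e_t}(r^*)\ge z^*$, we obtain
\begin{equation}\label{key}
\sum_a\frac{p_aN_a}{r_a^*}
\le\frac1{s_{e_t}^2}\sum_{a\in e_t}\frac{\sigma_a^2}{r_a^*}
\le\frac{\delta_{e_t}^2}{z^*s_{e_t}^2}\le t+o(t).
\end{equation}
Let $Q_t=\sum_aM_a(t)^2/r_a^*$. By \eqref{track} and \eqref{key},
\[
Q_{t+1}-Q_t=\sum_a\frac{2p_aM_a+p_a^2}{r_a^*}\le2t+o(t),
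\]
so $Q_t\le t^2+o(t^2)$. Both $M(t)/t$ and $r^*$ sum to one, and hence
\[
0\le\sum_a\frac{(M_a(t)/t-r_a^*)^2}{r_a^*}=\frac{Q_t}{t^2}-1\le o(1).
\]
Thus $M(t)/t\to r^*$, and \eqref{track} gives $r^{(t)}\to r^*$.
\end{IEEEproof}

\begin{remark}\label{random}
For adapted events $D_t$ with conditional probabilities $\pi_t$ given the past, two standard facts hold almost surely \cite[Chapter~12]{williams}. First, $\sum_{t\le T}(\mathbf 1_{D_t}-\pi_t)=o(T)$. Second, $\sum_t\mathbf 1_{D_t}$ and $\sum_t\pi_t$ diverge together. Our proofs use the rounding only through $N_a-M_a=o(t)$ and the implication $M_a\to\infty\Rightarrow N_a\to\infty$. Both theorems therefore also hold if $a$ is sampled with probability $p_a(t)$, as in IDS.
\end{remark}

It remains to show that the original policy lacks this property. Scaling all means leaves $r^*$ unchanged, but it changes the behavior of \eqref{aoamc}.

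\begin{thm}\label{false}
Let $k\ge3$, let the means $y$ be distinct, and let \eqref{B1}--\eqref{B2} have a unique solution. For all sufficiently small $\varepsilon>0$, the instance with means $\varepsilon y$ and the same variances satisfies the hypothesis of the Claim, but under AOAmc
\[
\Pr\{r^{(t)}\to r^*\}=0.
\]
This holds for every normal or uninformative prior, every $n_0$ and every nonanticipating way of breaking ties.
\end{thm}

\begin{IEEEproof}
By Lemma~\ref{unique}, $m\in\{1,k-1\}$, so \eqref{B1} gives $G_e(r^*)=z^*$ for every $e\in\C$. For $e\in\C$ put
\[
u_a=\frac{\sigma_a}{r_a^*},\quad
S_e=\frac{\delta_e}{\sqrt{z^*}},\quad
c_{ea}=\frac{u_a}{S_e}\mathbf 1\{a\in e\},
\]
so that $S_e^2=\sum_{a\in e}\sigma_a^2/r_a^*$. Let
\[
\gamma=\min\{|c_{ea}-c_{fa}|:\ e,f\in\C,\ e\ne f,\ a\in e\cup f\}.
\]
Distinct comparisons in $\C$ with a common member have different gaps $\delta_e$, so $\gamma>0$.

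In the first context, let $h$ be the only top pair if $m=1$, and the only non-top pair otherwise. Since $k\ge3$, \eqref{B2} gives $u_h<u_g$ for every other pair $g$ of that context. We show that if $\Omega=\{r^{(t)}\to r^*\}$ has positive probability, then
\begin{equation}\label{necessary}
r_h^*\le\frac{(|\C|-1)\sqrt{z^*}}{2\sqrt{2\pi}\,\gamma}\sum_{e\in\C}c_{eh}^2.
\end{equation}
This suffices. Replacing $y$ by $\varepsilon y$ preserves the solutions of \eqref{B1}--\eqref{B2}, multiplies $\sqrt{z^*}$ by $\varepsilon$, and changes nothing else in \eqref{necessary}.

For $e=\{a,b\}\in\C$ with $a$ top, write
\[
Z_e=(\hat y_a-\hat y_b)/s_e,\qquad Z_e^g=(\hat y_a-\hat y_b)/s_e^g.
\]
At any fixed vector of counts, $Z_f-Z_e$ is a nondegenerate normal variable when $e\ne f$. There are countably many such vectors, so almost surely the $Z_e(t)$ are distinct at all times. Fix constants $\theta_e>\sqrt{z^*}c_{eh}^2/2$ and define the events
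\begin{align*}
B_{ef}(t)&=\{0\le Z_f(t)-Z_e(t)\le\theta_e/\sqrt t\},\\
D_{ef}(t)&=B_{ef}(t)\cap\{A_t\in e\cup f\}.
\end{align*}

\emph{Step 1: $h$ is sampled only at near ties.}
On $\Omega$, eventually $\C_t=\C$ and all $Z_e$ are positive, so AOAmc maximizes $\min_eZ_e^g$ over $g$. Also $ts_e^2\to S_e^2$ and $Z_e/\sqrt t\to\sqrt{z^*}$, and one more replication lowers $v_g$ by $(u_g^2+o(1))/t^2$. Therefore
\begin{equation}\label{gain}
\sqrt t\,(Z_e^g-Z_e)\to\sqrt{z^*}\,c_{eg}^2/2.
\end{equation}

Suppose that $t$ is large and $A_{t+1}=h$, and let $e$ minimize $Z_e(t)$. Exactly the members of $e$ raise the minimum, so $e=\{g,h\}$ for some $g$. By \eqref{gain} and $u_h<u_g$, we have $Z_e^h<Z_e^g$. Since $h$ was chosen,
\[
\min_fZ_f^g\le\min_fZ_f^h\le Z_e^h<Z_e^g.
\]
Hence some $f\ne e$ satisfies $Z_e\le Z_f\le Z_f^g\le Z_e^h$. By \eqref{gain}, $B_{ef}(t)$ occurs.

\emph{Step 2: a replication rarely produces a near tie.}
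Fix $e\ne f$. Condition on the history up to time $t$ and on $A_{t+1}=a\in e\cup f$. We do not condition on $\Omega$. Then $Z_f(t+1)-Z_e(t+1)$ is affine in the new observation, so it is normal with standard deviation
\[
\frac{\sigma_a}{N_a(t)+\nu_a+1}
\left|\frac{\mathbf 1\{a\in f\}}{s_f(t+1)}-\frac{\mathbf 1\{a\in e\}}{s_e(t+1)}\right|.
\]
Along paths in $\Omega$ this equals $(|c_{fa}-c_{ea}|+o(1))/\sqrt t$, which is at least $(\gamma-o(1))/\sqrt t$. Bounding the normal density by its maximum, the conditional probability of $D_{ef}(t+1)$ is at most $\theta_e/(\sqrt{2\pi}\gamma)+o(1)$ along these paths. It is zero if $A_{t+1}\notin e\cup f$. By the first fact in Remark~\ref{random}, almost surely on $\Omega$,
\begin{equation}\label{rare}
\limsup_{T\to\infty}\frac1T\sum_{t_0<t\le T}\mathbf 1_{D_{ef}(t)}\le\frac{\theta_e}{\sqrt{2\pi}\,\gamma}.
\end{equation}

\emph{Step 3: counting.}
Fix $e\ni h$ and $f\ne e$. Suppose that $A_{t+1}=h$ and $B_{ef}(t)$ occurs. Let $\tau\le t$ be the last step at which a member of $e\cup f$ was sampled. Because $h\in e$, different $t$ give different $\tau$, and at most one $t$ gives $\tau\le t_0$. If $\tau>t_0$, then $D_{ef}(\tau)$ occurs, since $Z_f-Z_e$ is unchanged from $\tau$ to $t$ and $\theta_e/\sqrt t\le\theta_e/\sqrt\tau$. With Step~1 this gives, almost surely on $\Omega$,
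\[
N_h(T)\le O(1)+\sum_{e\ni h}\ \sum_{f\ne e}\ \sum_{t_0<\tau\le T}\mathbf 1_{D_{ef}(\tau)}.
\]
Divide by $T$ and apply \eqref{rare}. If $\Pr(\Omega)>0$, we obtain the deterministic inequality $r_h^*\le(|\C|-1)\sum_{e\ni h}\theta_e/(\sqrt{2\pi}\gamma)$. Letting $\theta_e\downarrow\sqrt{z^*}c_{eh}^2/2$ yields \eqref{necessary}.
\end{IEEEproof}

\begin{remark}
Drawing the means from the prior does not rescue the Claim. For $m=1$ and $k\ge3$, the failing mean vectors contain an initial segment of almost every ray from the origin. They thus have positive probability under any proper normal prior.
\end{remark}

\begin{remark}
The proof of the Claim is in an online appendix to \cite{source}, which we have not seen. It is described in \cite{source} by its differences from the proof of \cite[Theorem~4]{aoam}. The latter begins by replacing the posterior means in $\widehat V_t$ by the true means. Steps~1 and~2 show why this is unsafe: the gains that AOAmc compares have order $t^{-1/2}$, and so does the noise from a single observation. The proof of Theorem~\ref{main} needs the index only up to a factor $1+o(1)$.
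\end{remark}

\section{Numerical Example}\label{example}

The following counterexample can be checked by hand. Take $q=1$, $k=3$, $m=1$, unit variances and
\[
y=\tfrac1{50}\bigl(0,-\sqrt{27},-\sqrt{32}\bigr)\approx(0,-0.104,-0.113).
\]
The vector $(5,4,3)/12$ satisfies \eqref{B2} and gives $G_e=1/500$ for both comparisons. By Lemmas~\ref{static} and~\ref{unique}, it is the unique solution of the balance equations and equals $r^*$. The constants of Theorem~\ref{false} are
\[
\begin{array}{c|cccc}
e&S_e^2&c_{e1}^2&c_{e2}^2&c_{e3}^2\\\hline
\{1,2\}&27/5&16/15&5/3&0\\
\{1,3\}&32/5&9/10&0&5/2
\end{array}
\]
and $\gamma=\sqrt{16/15}-\sqrt{9/10}>0.084$. With $h=1$, inequality \eqref{necessary} would read
\[
\frac5{12}\le\frac{59/30}{2\sqrt{1000\pi}\,\gamma}<0.21,
\]
which is false. On this instance the ratios of AOAmc converge to $r^*$ with probability zero. Those of Algorithm~\ref{alg} with $\kappa=0$ converge to $r^*$ with probability one.

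\section{Conclusion}\label{conclusion}

AOAmc does not in general attain the optimal sampling ratios. Once the hardest comparison is sampled in proportion to posterior variances, the intended conclusion holds for every $m$ and $q$, and it follows from the single inequality \eqref{key}. We have not determined the actual limiting ratios of AOAmc. As in \cite{source}, optimality here refers to the ratios, which by themselves do not determine the error exponent of an adaptive policy \cite{liwan}.

\section*{Appendix I: Proof of Proposition~\ref{original}}

\begin{IEEEproof}
Fix a vector of counts in $\{n_0,n_0+1,\ldots,\infty\}^{kq}$, where an infinite count means $\hat y_a=y_a$ and $v_a=0$. At these counts, almost surely, the $\hat y_a$ within each context are distinct.

The quotients $\hat\delta_e^2/s_e^2$ with $s_e>0$ are also almost surely distinct. Indeed, if one of two comparisons has a finite-count member outside the other, condition on all remaining variables and use the density of that member's posterior mean. Otherwise the comparisons are $\{a,b\}$ and $\{a,b'\}$, and only $a$ has a finite count. Equality then requires $\hat y_a=(y_b+y_{b'})/2$, which has probability zero. There are countably many count vectors, so both properties hold almost surely at the limiting counts of AOAmc.

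Consequently $\C_t$ is eventually constant, and each of its quotients converges in $(0,\infty]$. Suppose that some limiting count is finite. Then the least limit $L$ is finite and belongs to exactly one comparison, which has a member $g$ of finite count. Hence $\lim_t\widehat V_t(g)>L$. But $\widehat V_t(h)\to L$ for every $h$ sampled infinitely often. By \eqref{aoamc}, such an $h$ is eventually never chosen, a contradiction.
\end{IEEEproof}

\section*{Appendix II: Proof of Lemma~\ref{unique}}

\begin{IEEEproof}
Under \eqref{change}, solutions of \eqref{B1}--\eqref{B2} correspond bijectively to points $w\in W$ such that every pair lies in a tight constraint and, in each context,
\begin{equation}\label{wbal}
\sum_{a\text{ top}}\sigma_a^2/w_a^2=\sum_{b\text{ not top}}\sigma_b^2/w_b^2.
\end{equation}
Lemma~\ref{static} provides one such point, $w^*$. Write $\delta_{ab}$ for $\delta_{\{a,b\}}$.

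If $m\in\{1,k-1\}$, one side of each context is a single pair $h$, and all constraints are tight. Then \eqref{wbal} becomes
\[
\sigma_h^2/w_h^2=\sum\nolimits_{b\ne h}\sigma_b^2/(\delta_{hb}^2-w_h)^2.
\]
On $0<w_h<\min_b\delta_{hb}^2$ the left side decreases and the right side increases, so the solution is unique.

Now let $2\le m\le k-2$ with distinct means. In one context, consider the bipartite graph of constraints tight at $w^*$. It has no isolated vertex. It also has no cycle. Otherwise, let $a$ be the top vertex of largest mean on a cycle, let $b,b'$ be its neighbors on the cycle with $y_b>y_{b'}$, and let $a'$ be the other neighbor of $b$ on the cycle. Tightness of $\{a,b'\}$ and $\{a',b\}$ gives
\[
\delta_{ab'}^2+\delta_{a'b}^2=w_a^*+w_{a'}^*+w_b^*+w_{b'}^*\le\delta_{ab}^2+\delta_{a'b'}^2.
\]
But the left side exceeds the right by $2(y_a-y_{a'})(y_b-y_{b'})>0$.

The graph is therefore a forest, and it is not a star. If it is disconnected, let $P$ be a component. Otherwise delete an edge joining two non-leaves, and let $P$ be the component containing its top end. In both cases no vertex becomes isolated, so $P$ and its complement each contain a top vertex.

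Subtract a small $x>0$ from the top coordinates in $P$ and add $x$ to the other coordinates in $P$. The resulting point lies in $W$, and all undeleted edges stay tight. Next add $x'$ to all top coordinates of the context and subtract $x'$ from the rest. As $x'$ runs through the interval on which the coordinates are positive, the difference of the two sides of \eqref{wbal} runs from $+\infty$ to $-\infty$. Some $x'$ therefore restores \eqref{wbal}. This solution differs from $w^*$, because top coordinates inside and outside $P$ have moved by different amounts.
\end{IEEEproof}

\end{document}
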